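# Minimax Exponents for Inefficiency in Rough Stochastic Frontiers with Two-Way Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**: In a normal–half-normal frontier model with unrestricted unit and time effects, the fourth cumulant of a contrast identifies the inefficiency scale. This paper determines how precisely that scale can be estimated. The panel is balanced with $n$ observations, the frontier is Hölder of order $\beta\le1$ in $p$ bounded inputs, the noise scale is of order one, and risk is conditional on the inputs. When the inefficiency scale is of order $s\le1$, the minimax absolute error on the least favorable design is, up to logarithmic factors,
$$
\min\Big\{s,\ \min_k\frac{n^{-1/2}+n^{-k\beta/p}}{s^{k-1}}\Big\}.
$$
Here $k=3,4,5,\dots$ if both panel dimensions are at least three, and $k=4,6,8,\dots$ otherwise. Each of these cumulant orders governs the rate for some smoothness. The upper bound holds for every input array and does not estimate the frontier. For fixed panel length and independent, identically distributed units with bounded pairwise input densities, the lower bound holds up to logarithms on typical designs. On those designs, unit effects cost a power of $n$ when $\beta<p/8$.

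## 1 Introduction

A stochastic frontier model separates inefficiency from noise through the shape of the error distribution (Aigner et al., 1977). Fixed effects (Greene, 2005; Chen et al., 2014) and nonparametric frontiers (Fan et al., 1996) protect this separation against misspecification. Both also give the model more ways to imitate inefficiency.

Nie, Pan and Zhang (2026) combine an unknown frontier with unrestricted unit and time effects. Their Theorem 1 identifies the half-normal scale from the fourth cumulant of a contrast, conditional on the whole input array. They caution that this implies neither precise estimation nor regular behavior at zero inefficiency. The input array is observed only once, so an estimator must pool contrasts with different unknown means. We ask how much precision survives this pooling, and whether the fourth cumulant is the right one to use.

The closest results treat parts of this question. For parametric frontiers, Lee (1993) derived the rate $n^{-1/6}$ at zero inefficiency. A recent preprint (arXiv:2612.20451) finds the same critical order in three-period panels, with a matching procedure based on a fixed-rank regression. We claim no novelty for the parametric exponents. In regression on a grid, Wang et al. (2008) and Cai et al. (2009) show that a rough mean limits variance estimation to the rate $n^{-2\beta/p}$. Random designs permit faster rates (Shen et al., 2020; see also Aronow and Lopatto, 2026).

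For higher cumulants, Jin et al. (2025) bound the bias at order $k$ by the $k$th power of the error of a preliminary regression estimate. At the usual Hölder rate this gives $n^{-k\beta/(2\beta+p)}$. That bound is polynomially larger than the $n^{-k\beta/p}$ obtained here. Moreover, with two-way effects and arbitrary inputs, a consistent preliminary estimate need not exist.

We establish three results. The first is a lower bound for all estimators, at every inefficiency scale up to the order of the noise. A rough frontier can cancel several low-order cumulants of inefficiency at once, and sampling noise conceals the others. The resulting exponent changes form infinitely often as $\beta/p$ decreases to zero.

The second is an estimator that attains this bound, up to logarithms, for every design and every shape of balanced panel. It rests on a combinatorial fact. However the inputs are arranged, the panel contains nearly $n$ disjoint short contrasts that eliminate both sets of effects and nearly eliminate the frontier. Unless one panel dimension equals two, these contrasts can be chosen to retain skewness.

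The third shows that the least favorable rate is also the typical conditional rate in short panels with continuously distributed inputs. Unit effects absorb the information in close pairs of observations, which is what ordinarily makes random designs easier than grids.

Section 2 states the bounds, Section 3 constructs the estimator, and Section 4 concludes. Appendices A and B contain the proofs.

## 2 Minimax rates with two-way fixed effects

### 2.1 Panel model and conditional risk

Let $N,T\ge2$ and $n=NT$. We observe
$$
y_{it}=\alpha_i+\gamma_t+f(x_{it})-u_{it}+v_{it},\qquad i\le N,\quad t\le T.
$$
The errors are mutually independent, with $v_{it}\sim N(0,\sigma_v^2)$ and $u_{it}$ distributed as $\sigma_u|Z|$ for $Z\sim N(0,1)$. Each set of effects sums to zero and is otherwise unrestricted. The design $X=(x_{it})$ has entries in $[0,1]^p$. For a given $\beta\in(0,1]$, the frontier belongs to
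$$
\mathcal F=\{f:\ |f(x)-f(x')|\le\|x-x'\|_\infty^\beta\ \text{ for all }x,x'\}.
$$
This class is closed under adding constants, so the zero-sum normalizations place no restriction on the mean of $y$.

Let $\Theta$ contain all such configurations with $\sigma_u\in[0,1]$ and $\sigma_v^2\in[1,2]$. For $0<s\le1$, let $\Theta(s)$ be its subset with $\sigma_u\in[s/2,s]$. The local and global minimax risks are
$$
\mathcal R(X,s)=\inf_{\hat\sigma}\sup_{\Theta(s)}E|\hat\sigma-\sigma_u|,\qquad
\mathcal R(X)=\inf_{\hat\sigma}\sup_{\Theta}E|\hat\sigma-\sigma_u|.
$$
Expectations are conditional on $X$. In particular, the least favorable frontier may depend on the realized design.

Put $b=\beta/p$, and let $K$ be the smallest even integer $K\ge4$ with $Kb>1/2$. Define
$$
\mathcal K=\begin{cases}\{3,4,\dots,K\},&\min(N,T)\ge3,\\ \{4,6,\dots,K\},&\min(N,T)=2,\end{cases}
\qquad k_0=\min\mathcal K,
$$
and
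$$
\rho_n(s,\delta)=\min\Big\{s,\ \min_{k\in\mathcal K}\frac{n^{-1/2}+\delta^k}{s^{k-1}}\Big\}.
$$
For $\delta\le n^{-b}$, admitting orders above $K$ changes $\rho_n$ by at most a factor of two. Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$, depend only on $(\beta,p)$.

### 2.2 Lower bound

Call a design *saturated at level $\delta$* if every array $g\in[-\delta,\delta]^{N\times T}$ has a representation
$$
g_{it}=\alpha_i+\gamma_t+f(x_{it}),\qquad f\in\mathcal F.
$$

**Theorem 1 (Lower bound).** *If $X$ is saturated at level $\delta\in[0,n^{-b}]$, then $\mathcal R(X,s)\ge c\,\rho_n(s,\delta)$ for every $0<s\le1$.*

*Proof.* See Appendix A.2.

Every design is saturated at level zero. A design whose points are $n^{-1/p}$-separated, such as a subset of a regular grid, is saturated at level $n^{-b}/2$. Indeed, the values $f(x_{it})=g_{it}$ then satisfy the Hölder inequality on the design. A real function satisfying this inequality on a subset extends to a member of $\mathcal F$ (McShane, 1934).

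### 2.3 Attainability on every design

**Theorem 2 (Upper bound).** *There is a constant $C_1$ such that the following holds with $\bar\delta=n^{-b}(\log n)^{C_1}$. For all $N,T\ge2$ and every design, an estimator $\hat\sigma_u$ depending only on $(X,y,\beta)$ satisfies*
$$
\sup_\Theta E|\hat\sigma_u^k-\sigma_u^k|\le C(n^{-1/2}+\bar\delta^k)\qquad\text{for all }k\in\mathcal K.\tag{1}
$$
*Consequently, $\mathcal R(X,s)\le C\rho_n(s,\bar\delta)$ for every $0<s\le1$.*

*Proof.* See Appendix B.4.

No overlap, support or rank condition is imposed on the inputs. The theorem therefore covers designs on which the frontier is confounded with the effects.

**Corollary 1 (Minimax rates).** *Uniformly in $N,T\ge2$ and $0<s\le1$:*

1) *The worst-case local risk satisfies*
$$c\,\rho_n(s,n^{-b})\le\sup_X\mathcal R(X,s)\le C(\log n)^C\rho_n(s,n^{-b}).$$

2) *If $b>1/(2k_0)$, then $\mathcal R(X,s)\asymp\min\{s,\,n^{-1/2}s^{1-k_0}\}$ on every design.*

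3) *The worst-case global risk satisfies*
$$c\{n^{-1/(2k_0)}+n^{-b}\}\le\sup_X\mathcal R(X)\le C\{n^{-1/(2k_0)}+\bar\delta\}.$$

4) *On the least favorable design, the minimax absolute error for $\sigma_v^2$ over $\Theta(s)$ is, up to logarithmic factors, $n^{-1/2}+n^{-2b}+s\rho_n(s,n^{-b})$.*

*Proof.* See Appendix A.3.

The global rate is thus $n^{-1/6}$ when $\min(N,T)\ge3$ and $\beta>p/6$. It is $n^{-1/8}$ when $\min(N,T)=2$ and $\beta>p/8$. By part 3, neither smoothness threshold can be lowered. With five inputs, as in the dairy application of Nie et al. (2026), Lipschitz continuity is enough.

These bounds transfer to two quantities of applied interest. Mean efficiency $E\exp(-\sigma_u|Z|)$ has a derivative bounded away from zero and infinity on $[0,1]$, so its risks have the same orders. The sample-average frontier equals $\bar y+\sigma_u\sqrt{2/\pi}$ up to an error of mean absolute size at most $Cn^{-1/2}$. Its risks therefore have the same orders up to that additive term.

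### 2.4 Which cumulant determines the rate

Suppose $b\le1/(2k_0)$. Let $k_+$ be the smallest $k\in\mathcal K$ with $kb>1/2$, and let $k_-$ be its predecessor in $\mathcal K$. The terms of $\rho_n$ with $k\ge k_+$ have order $n^{-1/2}s^{1-k}$, and the others have order $s(n^{-b}/s)^k$. Writing $s_*=n^{-(1/2-k_-b)/(k_+-k_-)}$, we obtain
$$
\rho_n(s,n^{-b})\asymp
\begin{cases}
s,& s\le n^{-b},\\
n^{-k_-b}s^{1-k_-},& n^{-b}\le s\le s_*,\\
n^{-1/2}s^{1-k_+},& s_*\le s\le1.
\end{cases}
$$
In the first range, even the relative error cannot vanish. Frontier roughness determines the second range, and sampling noise determines the third.

**Table 1.** The orders $(k_-,k_+)$. A single entry indicates the regime of Corollary 1, part 2.

| Smoothness per input | $\min(N,T)\ge3$ | $\min(N,T)=2$ |
|---|---|---|
| $b>1/6$ | 3 | 4 |
| $1/8<b\le1/6$ | (3, 4) | 4 |
| $1/10<b\le1/8$ | (4, 5) | (4, 6) |
| $1/12<b\le1/10$ | (5, 6) | (4, 6) |
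| $1/14<b\le1/12$ | (6, 7) | (6, 8) |

A better choice of contrasts cannot substitute for a higher order.

**Proposition 1 (Statistics of bounded degree).** *Let $X$ be saturated at level $\delta\in(0,s]$, and let $3\le k\le K$. Every polynomial $P(y)$ of total degree at most $k$, with coefficients depending on $X$, satisfies*
$$\sup_{\Theta(s)}|EP(y)-\sigma_u^k|\ge c\,\delta^k.$$

*Proof.* See Appendix A.4.

On a grid, the sample fourth cumulant of any family of linear contrasts therefore has worst-case bias at least $cn^{-4b}$, even at fixed $s$. For $\beta<p/8$ this exceeds the attainable error $Cn^{-1/2}$ by a power of $n$. The third moment of linear residuals, as used by Olson et al. (1980), has the same limitation for $\beta<p/6$.

### 2.5 Random designs and the cost of unit effects

**Theorem 3 (Typical designs).** *Fix $T$. Suppose the input paths of the units are independent and identically distributed, and each pair $(x_{it},x_{it'})$ with $t\ne t'$ has a density bounded by $B$. With probability tending to one as $N\to\infty$:*

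1) *The design is saturated at level $\underline\delta=(nT)^{-b}(\log n)^{-3}$. Hence*
$$c\,\rho_n(s,\underline\delta)\le\mathcal R(X,s)\le C\rho_n(s,\bar\delta)\quad\text{for all }0<s\le1,$$
*and $\mathcal R(X)\ge c\,\underline\delta$.*

2) *If $b<1/8$ and the unit effects are known to be zero, the global conditional minimax risk is at most $CN^{-2b/(1+8b)}$.*

*Proof.* See Appendix A.5.

Since $2b/(1+8b)>b$ for $b<1/8$, the unit effects cost a power of the sample size. Independent uniform inputs satisfy both this theorem and the support conditions in Proposition 2 of Nie et al. (2026). Those conditions therefore do not improve the conditional exponents.

## 3 Estimation by short contrasts

### 3.1 Eliminating the frontier and both sets of effects

Partition $[0,1]^p$ into $m$ cubes of side $h$, and color each panel cell $(i,t)$ by the cube containing $x_{it}$. Call a nonzero array $a\in\mathbb Z^{N\times T}$ *balanced* if it sums to zero over each unit, each period and each color. For such an array,
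$$
a'y=a'f_X+a'(v-u),\qquad |a'f_X|\le\|a\|_1h^\beta,\tag{2}
$$
where $f_X=(f(x_{it}))$.

Balanced arrays exist by a dimension count once $m+N+T<n$. That count does not control their length, and it allows their odd power sums to vanish. The next result supplies both properties.

**Proposition 2 (Disjoint short contrasts).** *Let $n\ge C$, and let $G$ be an integer with $(\log n)^{40}\le G\le n^{1/3}$. Set*
$$\ell=\lceil5\log n/\log G\rceil,\qquad L=8\ell.$$
*For any coloring of the panel with $m\le n/G^3$ colors, there are $J\ge nL^{-C}$ balanced arrays with disjoint supports and a common multiset of nonzero entries. Each satisfies*
$$
\|a\|_1\le CL,\qquad \sum_{i,t}a_{it}^k\ne0\quad\text{for all }k\in\mathcal K.
$$

*Proof.* See Appendix B.2.

The proof treats a double difference over a rectangle as an edge between two pairs of colors. A closed walk cancels every color. Most of the work goes into finding a short closed walk that does not also cancel every observation.

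### 3.2 Combining cumulants

Let $\kappa_k$ denote the $k$th cumulant. Put $U=\sqrt{2/\pi}-|Z|$ and $\lambda_k=\kappa_k(U)$. Lemma 5 shows that $\lambda_k\neq0$ for every $k\ge2$.

**Algorithm 1.** Perform steps 1–3 for each $k\in\mathcal K$, and then perform step 4.

1) If $kb\le1/2$, take $G=\lceil(\log n)^{40}\rceil$. Otherwise take $G=\lceil n^{\omega}\rceil$, where $\omega\in(0,1/4)$ is fixed and $(1-3\omega)kb\ge1/2$.

2) Use cubes of side $h=1/\lfloor(n/G^3)^{1/p}\rfloor$. Select arrays $a^{(1)},\dots,a^{(J)}$ as in Proposition 2, and write $a=a^{(1)}$.

3) Let $\hat\kappa_k$ be the $k$th cumulant of the empirical distribution of $W_j=a^{(j)\prime}y/\|a\|_1$. Set
$$\hat\theta_k=\frac{\|a\|_1^k\,\hat\kappa_k}{\lambda_k\sum_{i,t}a_{it}^k}.$$

4) Let $\hat\sigma_u$ be the smallest minimizer over $\sigma\in[0,1]$ of
$$\sum_{k\in\mathcal K}\frac{|\hat\theta_k-\sigma^k|}{n^{-1/2}+\bar\delta^k}.$$

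For the finitely many $n$ at which Proposition 2 does not apply, set $\hat\sigma_u=0$. The last step adapts to the unknown inefficiency scale. The algorithm serves to establish attainability, and its constants are too large to recommend it at ordinary sample sizes.

## 4 Conclusion

For Hölder frontiers of order at most one, the worst-case conditional minimax exponent for the inefficiency scale is determined at every scale $s\le1$ and every shape of balanced panel. Although the fourth cumulant always identifies this scale, it governs the rate only over a limited range of smoothness. Rougher frontiers require higher orders. In short panels with continuously distributed inputs, the worst-case exponent is also the typical one.

Several questions are not settled here. The bounds differ by logarithms where roughness dominates. The contrasts do not exploit smoothness beyond the Lipschitz case, which could matter when $p\ge2k_0$. Risk averaged over the design before maximizing over frontiers may be smaller. Finally, the lower bounds apply to Gaussian process posterior means, but we do not show that those estimators attain them.

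## Appendix A Proofs of the lower bounds and their consequences

Random frontier values with matched moments were used for variance estimation by Wang et al. (2008). The Hermite bound in Lemma 2 is standard; see Wu and Yang (2020).

### A.1 Lemmas

**Lemma 1 (Prescribing cumulants).** *Let $\xi_0$ be uniform on $[-1,1]$. For every $d\in\mathbb R^K$ with $\|d\|_\infty\le c$, there is a variable $\xi_1$ on $[-1,1]$ such that*
$$
\kappa_k(\xi_1)=\kappa_k(\xi_0)+d_k\quad(k\le K),\qquad |E\xi_1^k-E\xi_0^k|\le C\|d\|_\infty\quad(k\ge1).
$$

*Proof.* Moments are polynomials in cumulants, so the required changes in the first $K$ moments are at most $C\|d\|_\infty$. The Gram matrix of $1,x,\dots,x^K$ on $[-1,1]$ is invertible. Hence some polynomial $q$ with integral zero and $\sup_{[-1,1]}|q|\le C\|d\|_\infty$ has exactly these changes as its first $K$ moments. For small $d$, give $\xi_1$ the density $1/2+q$. ∎

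**Lemma 2 (Gaussian smoothing).** *Fix $C_0\ge1$, and let $0<s\le s_0=e^{-C_0}/2$. Let $S_0,S_1$ be centered variables whose first $K$ cumulants differ by at most $\eta$. Suppose their moment generating functions are entire and satisfy*
$$
|M_j(z)|\le C_0e^{C_0s^2|z|^2},\qquad |M_1(z)-M_0(z)|\le\eta s^{-K}e^{C_0s^2|z|^2}\qquad(z\in\mathbb C).
$$
*For an independent $Z\sim N(0,1)$, we then have $\chi^2(S_1+Z\,\|\,S_0+Z)\le C\eta^2$, where $C$ depends only on $(K,C_0)$.*

*Proof.* **Step 1 (Expand the densities).** Let $\varphi$ be the standard normal density and $p_j$ the density of $S_j+Z$. Then
$$p_j(y)/\varphi(y)=Ee^{yS_j-S_j^2/2}.$$
The $L^2(\varphi)$ norm of this function is at most $Ee^{S_j^2/2}=EM_j(Z)<\infty$. Its orthonormal Hermite coefficients are $ES_j^k/\sqrt{k!}$. Jensen's inequality gives $p_0\ge\varphi e^{-ES_0^2/2}$. With $\Delta_k=ES_1^k-ES_0^k$, Parseval's identity therefore yields
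$$
\chi^2\le e^{ES_0^2/2}\sum_{k\ge1}\Delta_k^2/k!.
$$

**Step 2 (Bound the coefficients).** Cauchy's estimate bounds the first $K$ moments, and hence the first $K$ cumulants, by constants. It follows that $|\Delta_k|\le C\eta$ for $k\le K$. For $k>K$, apply Cauchy's estimate to $M_1-M_0$ on $|z|=\sqrt k/s$. Since $k!\le k^k$,
$$
\Delta_k^2/k!\le\eta^2s^{-2K}(se^{C_0})^{2k}.
$$
These terms sum to at most $C\eta^2$ because $se^{C_0}\le1/2$. ∎

### A.2 Proof of Theorem 1

We use Le Cam's inequality in the following form. Suppose two priors fix the target at values a distance $\Delta$ apart, and the resulting data laws have total variation distance at most $3/4$. Then the minimax absolute error is at least $\Delta/8$.

**Step 1 (Reduce the parameter range).** Steps 4 and 6 supply a constant $C_0$ depending only on $K$. Let $s_0$ be as in Lemma 2.

If $s>s_0$, the term $k=K$ gives $\rho_n\le Cn^{-1/2}$. Compare $\sigma_u=s$ with $\sigma_u=s(1-cn^{-1/2})$, holding the other parameters fixed. Even if $u$ is observed, the Kullback–Leibler divergence is at most $Cc^2$. This proves the bound in this case.

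Now let $s\le s_0$. We may assume $\delta\le s$, because saturation passes to smaller levels and $\rho_n(s,\delta)=\rho_n(s,s)=s$ for $\delta>s$.

**Step 2 (Choose two scales).** For a small constant $c_0\le1/2$, set
$$\epsilon=c_0\rho_n(s,\delta)/s,\qquad \sigma_0=s,\qquad \sigma_1=(1-\epsilon)s.$$
Then $\epsilon\le c_0$, and
$$
0\le\sigma_0^k-\sigma_1^k\le k\epsilon s^k\le kc_0(n^{-1/2}+\delta^k),\qquad k\in\mathcal K.\tag{A.1}
$$
For $k\le K$, define
$$
d_k=\begin{cases}\lambda_k(\sigma_0^k-\sigma_1^k)/\delta^k,&k\in\mathcal K\text{ and }\delta^k\ge n^{-1/2},\\0,&\text{otherwise.}\end{cases}
$$
By (A.1), $\|d\|_\infty\le Cc_0$. Take $\xi_0,\xi_1$ from Lemma 1.

**Step 3 (Construct the priors).** Put $\nu_j^2=\lambda_2(s^2-\sigma_j^2)\in[0,1]$. Under prior $j$, set $\sigma_u=\sigma_j$ and $\sigma_v^2=1+\nu_j^2$, and let
$$
\alpha_i+\gamma_t+f(x_{it})=\sigma_j\sqrt{2/\pi}+\delta\xi_{j,it},
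$$
with independent copies $\xi_{j,it}$ of $\xi_j$. Saturation places every realization in $\Theta(s)$. After averaging over the prior, the observations are independent copies of $S_j+Z$, where
$$
S_j=\sigma_jU+\nu_jZ'+\delta\xi_j,
$$
$Z'$ is standard normal, and all components are independent.

The variables $S_0,S_1$ are centered and have equal variances. For $k\in\mathcal K$ with $\delta^k\ge n^{-1/2}$, their $k$th cumulants agree. For the other $k\in\mathcal K$, (A.1) bounds the difference by $Cc_0n^{-1/2}$.

**Step 4 (Control the higher orders).** Write $w=sz$ and $\tau=\delta/s\le1$. Then
$$
M_j(z)=M_U(\sigma_jw/s)\,\exp\{\nu_j^2w^2/(2s^2)\}\,M_{\xi_j}(\tau w).
$$
Each factor has modulus at most $Ce^{C|w|^2}$. Differentiating with respect to $\sigma_j/s$ shows that each of the first two factors changes by at most $C\epsilon e^{C|w|^2}$ between $j=0$ and $j=1$.

The first $K$ cumulants of $\tau\xi_0$ and $\tau\xi_1$ differ by $\tau^k|d_k|\le C\epsilon$. Their first $K$ moments therefore differ by at most $C\epsilon$. By Lemma 1, their higher moments differ by at most $Cc_0\tau^K$. Thus the third factor changes by at most $C(\epsilon+c_0\tau^K)e^{|w|}$.

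Since $K\in\mathcal K$ and $\delta^K\le n^{-1/2}$, (A.1) gives $\epsilon+c_0\tau^K\le3c_0n^{-1/2}s^{-K}$. Consequently,
$$
|M_j(z)|\le Ce^{Cs^2|z|^2},\qquad |M_1(z)-M_0(z)|\le Cc_0n^{-1/2}s^{-K}e^{Cs^2|z|^2}.\tag{A.2}
$$

**Step 5 (Conclude when both dimensions are at least three).** Here $\mathcal K=\{3,\dots,K\}$, so Lemma 2 applies with $\eta=Cc_0n^{-1/2}$. The chi-squared divergence for the whole sample is at most $(1+Cc_0^2/n)^n-1$. For small $c_0$, the total variation distance is at most $1/2$. The two scales differ by $c_0\rho_n(s,\delta)$, which proves the claim.

**Step 6 (Treat two periods or two units).** By symmetry, take $T=2$. Under both priors, add independent $N(0,A^2)$ unit effects and move their average into $f$.

The distance in total variation between $N(x,A^2)$ and $N(0,A^2)$ is at most $|x|/A$. Hence, up to total variation error $CN/A$, the vector $(y_{i2})_i$ can be replaced by a $N(0,A^2I_N)$ vector independent of the differences $(y_{i1}-y_{i2})_i$. Taking $A$ large, it suffices to compare the differences.

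These are independent copies of $S_j-S_j'$ plus $N(0,2)$ noise, where $S_j'$ is an independent copy of $S_j$. The odd cumulants of $S_j-S_j'$ vanish, and Step 3 controls the even ones. Its generating function $M_j(z)M_j(-z)$ satisfies (A.2) with larger constants. Additional Gaussian noise cannot increase the divergence, so Lemma 2 and the argument of Step 5 apply. ∎

### A.3 Proof of Corollary 1

**Step 1 (Obtain the local rates).** For part 1, apply Theorem 1 on a grid and Theorem 2 on every design. Use the inequality $\rho_n(s,A\delta)\le A^K\rho_n(s,\delta)$ for $A\ge1$. For part 2, apply Theorem 1 with $\delta=0$, and note that $\bar\delta^{k_0}\le Cn^{-1/2}$.

**Step 2 (Obtain the global rate).** At $s=\max\{n^{-1/(2k_0)},\delta\}$ we have $\rho_n(s,\delta)=s$. Thus saturation at level $\delta\le n^{-b}$ implies
$$\mathcal R(X)\ge c\{n^{-1/(2k_0)}+\delta\}.\tag{A.3}$$
For the upper bound, combine (1), Jensen's inequality and $|x-x'|^{k_0}\le|x^{k_0}-x'^{k_0}|$ for $x,x'\ge0$.

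**Step 3 (Bound the risk for the noise variance below).** Varying $\sigma_v^2$ alone gives the bound $cn^{-1/2}$. This also covers the term $s\rho_n$ when $s>s_0$. For $s\le s_0$, the priors in Appendix A.2 have noise variances at least $\lambda_2\epsilon s^2$ apart, which gives $cs\rho_n$.

For the remaining term, use a grid and put $\delta=s_0n^{-b}/2$. Apply Lemma 1 with $d_2=c_0$ and all other $d_k=0$. The variables
$$S_0=\delta(\xi_0+\sqrt{c_0}Z'),\qquad S_1=\delta\xi_1$$
have the same first $K$ cumulants. After enlarging $C_0$ if necessary, they satisfy Lemma 2 at scale $\delta$ with $\eta=Cc_0\delta^K\le Cc_0n^{-1/2}$. They correspond to noise variances $1+c_0\delta^2$ and $1$. Subtracting an independent half-normal variable of scale $s$ from both cannot increase the divergence. This gives $cn^{-2b}$.

**Step 4 (Attain that risk).** Step 1 of Appendix B.4, applied with $k=2$, estimates $\sigma_v^2+\lambda_2\sigma_u^2$ with mean absolute error at most $C(n^{-1/2}+\bar\delta^2)$. Subtract $\lambda_2\tilde\sigma^2$, where $\tilde\sigma$ is the projection of $\hat\sigma_u$ onto $[s/2,s]$. The additional error is at most $Cs\rho_n(s,\bar\delta)$. ∎

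### A.4 Proof of Proposition 1

Use the priors in Step 3 of Appendix A.2 with $\epsilon=c_0(\delta/s)^k$. Take $d_l=\lambda_l(\sigma_0^l-\sigma_1^l)/\delta^l$ for $3\le l\le k$, and $d_l=0$ otherwise. Since $\delta\le s$, we have $\|d\|_\infty\le Cc_0$, so Lemma 1 applies.

Both averaged laws have independent coordinates with the same first $k$ moments. They therefore give $P(y)$ the same expectation. The targets differ by $\sigma_0^k-\sigma_1^k\ge\epsilon s^k=c_0\delta^k$, so one of the two average biases is at least $c_0\delta^k/2$ in absolute value. ∎

### A.5 Proof of Theorem 3

**Step 1 (Form the graph of close inputs).** Let $h^p=1/(nT\log n)$. Form a multigraph on the units, with one edge for each pair of distinct cells whose inputs are within sup-norm distance $h$. Call a simple cycle *switching* if it enters and leaves some unit through different cells. Loops and cycles of length two are switching.

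**Step 2 (Exclude switching cycles and long paths).** There are at most $(NT^2)^l$ choices of units and cells for a switching cycle of length $l$. Such a cycle involves at most two cells per unit, so the inputs involved have joint density at most $B^l$. Because of the switch, its $l$ closeness constraints form a forest on those cells. They therefore define a set of volume at most $(2h)^{pl}$. The expected number of switching cycles is at most
$$\sum_{l\ge1}(2^pB/\log n)^l\longrightarrow0.$$
In the same way, the expected number of simple paths with $D=\lceil\log n\rceil$ edges is at most $BnT(2^pB/\log n)^D\to0$. Assume from now on that neither occurs.

**Step 3 (Represent an arbitrary perturbation).** Let $|g_{it}|\le\underline\delta$. For each edge joining cells $(i,t)$ and $(j,t')$, require
$$\alpha_i-\alpha_j=g_{it}-g_{jt'}.$$
The right-hand sides telescope to zero around every nonswitching cycle, so these equations are consistent. Setting $\alpha=0$ at one unit of each component gives $|\alpha_i|\le2D\underline\delta$.

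Define $f(x_{it})=g_{it}-\alpha_i$. Inputs within distance $h$ receive equal values. All other values differ by at most $(4D+2)\underline\delta$, which is at most $h^\beta$ for large $n$. Hence $f$ extends to a member of $\mathcal F$. Moving the average of $\alpha$ into $f$ proves saturation. Theorems 1 and 2 and (A.3) give part 1.

**Step 4 (Use close pairs when there are no unit effects).** This step follows the close-pair method of Shen et al. (2020). Partition the input space into $m\asymp N^{2/(1+8b)}$ equal cubes, so that $m/N\to\infty$ and $N^2/m\to\infty$.

Let $V$ count the pairs of units whose first-period inputs share a cube. Then $EV\ge\binom N2/m$ and $\operatorname{Var}V\le EV+N^3B^2/m^2$. The expected number of these pairs that overlap another is at most $N^3B^2/m^2=o(N^2/m)$. With probability tending to one, there are therefore at least $N^2/(4m)$ disjoint pairs.

Their output differences are free of time effects and have means bounded by $m^{-b}$. Lemma 6 estimates $\sigma_u^4$ with mean absolute error at most
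$$C(\sqrt m/N+m^{-4b})\le CN^{-8b/(1+8b)}.$$
Taking the fourth root of the positive part proves part 2. ∎

## Appendix B Proofs for the estimator

### B.1 Combinatorial lemmas

Use the notation and hypotheses of Proposition 2, with $n$ sufficiently large. Then
$$G^{\ell/2}>n^2,\qquad G^{1/4}\ge32\ell^2,\qquad G^{1/20}\ge\max\{401,\,24(L+1)\}.\tag{B.1}$$
Call a balanced array *short* if it has at most $L$ nonzero entries, all in $\{\pm1,\pm2\}$. Rows represent units and columns represent periods.

Splitting a sparse vector into two halves to form an edge is a device from coding theory; see Naor and Verstraëte (2008). The sampling argument in Lemma 4 is adapted from Bodwin and Patel (2019).

**Lemma 3 (One short array).**

1) *If $I$ contains at least $2Gm$ rows and $t\ne t'$, then $I\times\{t,t'\}$ supports a short balanced array.*

2) *If $N,T\ge G$, every set $\mathcal S$ of at least $nG^{-1/20}$ cells supports a short balanced array.*

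*Proof.* **Step 1 (Treat two columns).** Form a bipartite multigraph on two copies of the color set. Row $i\in I$ joins the color of $(i,t)$ to the color of $(i,t')$. Repeatedly deleting vertices of degree below $G$ leaves a nonempty subgraph of minimum degree at least $G$.

If this subgraph had no cycle of length at most $2\ell$, it would have at least $(G-1)^\ell>2m$ vertices. Hence it has such a cycle, and the cycle has even length. Place $(1,-1)$ and $(-1,1)$ alternately on its rows. The entries cancel within each row and at each vertex, which proves part 1.

**Step 2 (Select well-spread groups).** For part 2, note that any $G^2$ cells include $G$ cells in distinct rows or $G$ cells in distinct columns. Repeatedly remove from $\mathcal S$ a monochromatic group of $G$ cells of either kind. At most $mG^2\le n/G$ cells remain. Keep only the groups of the more frequent kind. Their union $\mathcal S_0$ has at least $nG^{-1/20}/3$ cells.

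Two applications of the Cauchy–Schwarz inequality give at least $|\mathcal S_0|^4/n^2$ quadruples $(i,j,t,t')$ with $\{i,j\}\times\{t,t'\}\subseteq\mathcal S_0$. At most $2n^2/G$ of them have $i=j$ or $t=t'$. Thus $\mathcal S_0$ contains at least $n^2G^{-1/5}/100$ ordered rectangles.

**Step 3 (Turn rectangles into arcs).** Let $\Gamma(i,t)$ be the group containing $(i,t)$. Take ordered pairs of groups as vertices; there are at most $(n/G)^2$ of them. The rectangle $(i,j,t,t')$ is an arc
$$
(\Gamma(i,t'),\Gamma(j,t))\longrightarrow(\Gamma(i,t),\Gamma(j,t')).
$$
Attach to it the array with $+1$ at $(i,t),(j,t')$ and $-1$ at $(i,t'),(j,t)$. Exchanging $t$ and $t'$ reverses the arc.

Each attached array has zero row and column sums. Along a walk, the group sums telescope, so they depend only on the endpoints.

**Step 4 (Prune the graph).** At most $2G$ arcs leaving a given vertex contain a given cell. Indeed, an outgoing arc is determined by one member of each of the two groups at that vertex. Suppose the groups occupy distinct rows. The row of the given cell then determines one of these two members, leaving at most $G$ choices for the other. If the groups occupy distinct columns, use the column of the given cell instead.

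Put $H=G^{3/4}$. Whenever a vertex has outgoing arcs and some set of at most $H$ cells meets all of them, delete those arcs and their reversals. Each vertex is processed at most once. The number of deleted arcs is therefore at most
$$4GH(n/G)^2=4n^2G^{-1/4}<n^2G^{-1/5}/100.$$
Some arcs survive. At every endpoint of a surviving arc, any set of at most $H$ cells is avoided by some surviving outgoing arc.

**Step 5 (Count distinct sums).** From one such vertex, build walks of length $\ell$ whose rectangles are pairwise disjoint. At each step, at most $4\ell\le H/2$ cells have been used. Applying Step 4 repeatedly, and forbidding four more cells each time, gives at least $H/8$ continuations. There are thus at least $(H/8)^\ell$ walks.

The sum of the arrays along a walk has exactly $2\ell$ positive cells. An arc is determined by the ordered pair of its positive cells. Hence each sum arises from at most $(2\ell)^{2\ell}$ walks. By (B.1), the number of distinct sums is at least
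$$\{H/(32\ell^2)\}^\ell\ge G^{\ell/2}>n^2.$$

Two walks with different sums therefore end at the same vertex. The difference of their sums is nonzero and has zero row, column and group sums. Since groups are monochromatic, it is balanced. It has at most $8\ell$ nonzero entries, each of absolute value at most two. ∎

**Lemma 4 (Most elements cannot be blocked).** *Let $\mathcal A$ be a family of nonempty subsets of a finite set $\mathcal U$. Suppose every subset of $\mathcal U$ with at least $z$ elements contains a member of $\mathcal A$. Call $e\in\mathcal U$ blocked if some $F_e\subseteq\mathcal U\setminus\{e\}$ with $|F_e|\le L$ meets every member containing $e$. Then fewer than $3(L+1)z$ elements are blocked.*

*Proof.* Select elements independently with probability $1/(L+1)$. Retain a blocked element $e$ if it is selected and no element of $F_e$ is selected. Each blocked element is retained with probability at least $1/\{3(L+1)\}$.

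The retained set contains no member of $\mathcal A$. Otherwise, for any $e$ in that member, $F_e$ would contain a selected element. The retained set therefore always has fewer than $z$ elements. Taking expectations proves the claim. ∎

### B.2 Proof of Proposition 2

By symmetry, assume $T\le N$. We select arrays successively. Suppose at most $n/12$ cells have been used, and let $\mathcal S$ be the set of unused cells.

**Step 1 (Treat two periods).** If $T=2$, at least $5N/6\ge2Gm$ rows are entirely unused. Lemma 3 gives a short balanced array on them. Its even power sums are positive, as required.

**Step 2 (Find two arrays meeting in one cell).** Let $T\ge3$. We claim that $\mathcal S$ supports two short balanced arrays $a,\tilde a$ whose supports share exactly one cell.

If $T\ge G$, apply Lemma 4 to the supports of short balanced arrays in $\mathcal S$, with $z=nG^{-1/20}$. By Lemma 3 and (B.1), some cell $e$ is not blocked. Choose $a$ with $a_e\ne0$. Then choose $\tilde a$ with $\tilde a_e\neq0$ avoiding the other cells in the support of $a$.

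If $3\le T<G$, take the three columns $t_1,t_2,t_3$ with the fewest used cells. At least $3N/4$ rows are unused in all three. On these rows, apply Lemma 4 to the row sets of short balanced arrays in columns $(t_1,t_2)$, and separately in columns $(t_1,t_3)$. Lemma 3 permits $z=2Gm$. In each case, the number of blocked rows is less than
$$6(L+1)Gm\le6(L+1)N/G\le N/4.$$
Some row $i$ is blocked for neither pair. Choose $a$ through row $i$ in the first pair of columns. Choose $\tilde a$ through row $i$ in the second pair, avoiding the other rows of $a$. Every nonzero row of a two-column balanced array has two nonzero entries, so the supports meet exactly at $(i,t_1)$.

**Step 3 (Make all power sums nonzero).** Let $e$ be the common cell. For $k\in\mathcal K$, the polynomial
$$r\longmapsto\sum_{i,t}(a_{it}+r\tilde a_{it})^k$$
has linear coefficient $ka_e^{k-1}\tilde a_e\ne0$. Together these polynomials have at most $K^2$ roots. Some $r\in\{0,\dots,K^2\}$ is a root of none of them. Select the array $a+r\tilde a$.

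**Step 4 (Repeat and equalize the entries).** Each selection uses at most $2L$ cells, so the procedure yields at least $n/(24L)$ disjoint arrays. Their entries are integers bounded in absolute value by $2(K^2+1)$. There are at most $(2L+1)^{4(K^2+1)}$ possible multisets of nonzero entries. Keeping the arrays with the most frequent multiset proves the proposition. ∎

### B.3 Cumulant lemmas

**Lemma 5 (No half-normal cumulant vanishes).** *For every $k\ge2$, $\lambda_k\ne0$.*

*Proof.* The even moments of $|Z|$ are integers, and its odd moments are integer multiples of $x=\sqrt{2/\pi}$. The moment–cumulant formula therefore expresses $\kappa_k(|Z|)$ as an integer polynomial in $x$. Only the partition into singletons contributes to degree $k$, with coefficient $(-1)^{k-1}(k-1)!$. The polynomial is thus nonzero. Since $\pi$ is transcendental, it does not vanish at $x$. Finally, $\lambda_k=(-1)^k\kappa_k(|Z|)$. ∎

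The next lemma uses additivity of cumulants in the same way as Jin et al. (2025).

**Lemma 6 (Pooling observations with unequal means).** *Let $W_j=\mu_j+\zeta_j$ for $j\le J$, where the $\mu_j$ are constants with $|\mu_j|\le\mu\le1$. Let the $\zeta_j$ be independent copies of $\zeta$, with $E|\zeta|^{2K^2}\le C$. For $2\le k\le K$, the empirical cumulant satisfies*
$$E|\hat\kappa_k-\kappa_k(\zeta)|\le C(J^{-1/2}+\mu^k).$$

*Proof.* Let $\hat q$ collect the first $k$ empirical moments. Its expectation $q$ is the moment vector of $\mu_I+\zeta$, where $I$ is uniform on $\{1,\dots,J\}$ and independent of $\zeta$. If $P_k$ is the moment–cumulant polynomial, then
$$P_k(q)=\kappa_k(\zeta)+\kappa_k(\mu_I),\qquad|\kappa_k(\mu_I)|\le C\mu^k.$$
Since $q$ is bounded,
$$|P_k(\hat q)-P_k(q)|\le C\|\hat q-q\|(1+\|\hat q\|)^{k-1}.$$
Independence gives $E\|\hat q-q\|^2\le C/J$, and Jensen's inequality gives $E(1+\|\hat q\|)^{2k}\le C$. The Cauchy–Schwarz inequality completes the proof. ∎

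### B.4 Proof of Theorem 2

Bounded values of $n$ are covered by increasing $C$, so assume that $n$ is large.

**Step 1 (Estimate each power).** By (2), the observations in Algorithm 1 have the form $W_j=\mu_j+\zeta_j$ with $|\mu_j|\le h^\beta$. The $\zeta_j$ are independent because the supports are disjoint. They are identically distributed because the arrays have the same entries. Minkowski's inequality bounds their moments by constants. For $k\ge3$,
$$
\kappa_k(\zeta)=\lambda_k\sigma_u^k\,\|a\|_1^{-k}\sum_{i,t}a_{it}^k.
$$
For $k=2$, replace $\lambda_k\sigma_u^k$ by $\sigma_v^2+\lambda_2\sigma_u^2$.

For $k\in\mathcal K$, the power sum is a nonzero integer. Also $h\le2(G^3/n)^{1/p}$. Proposition 2 and Lemmas 5 and 6 now give
$$
E|\hat\theta_k-\sigma_u^k|\le CL^C\{n^{-1/2}+(G^3/n)^{kb}\}.
$$
If $kb>1/2$, the choice of $G$ keeps $L$ bounded, and the right side is at most $Cn^{-1/2}$. Otherwise it is at most $Cn^{-kb}(\log n)^C$. For large enough $C_1$, both bounds are at most $Ce_k$, where $e_k=n^{-1/2}+\bar\delta^k$.

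**Step 2 (Combine the orders).** The minimizing property of $\hat\sigma_u$ and the triangle inequality imply
$$
\sum_{k\in\mathcal K}\frac{|\hat\sigma_u^k-\sigma_u^k|}{e_k}\le2\sum_{k\in\mathcal K}\frac{|\hat\theta_k-\sigma_u^k|}{e_k}.
$$
The right side has bounded expectation, which proves (1).

**Step 3 (Deduce the local bound).** On $\Theta(s)$, for every $k\in\mathcal K$,
$$|\hat\sigma_u-\sigma_u|\le(s/2)^{1-k}|\hat\sigma_u^k-\sigma_u^k|.$$
Projecting $\hat\sigma_u$ onto $[s/2,s]$ does not increase its error and also bounds that error by $s/2$. The projected estimator therefore has risk at most $C\rho_n(s,\bar\delta)$. ∎
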